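\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Estimating Mixtures at the Near-Minimax Rate of Every Dictionary via One-Pass Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fitting a mixture of $M$ given densities to a stream of $N$ samples under the cross-entropy loss. We construct a stochastic mirror descent estimator that reads each sample once and uses $O(M)$ memory and $O(M)$ operations per sample. For an arbitrary target distribution, its expected excess Kullback--Leibler (KL) risk is $O((1+d_N)\log^6(MN)/N)$, where $d_N\le M$ is an effective dimension that the algorithm does not need to know. Neither bounded density ratios nor strong convexity is assumed.

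We also prove a matching lower bound for each individual dictionary. When the target is a mixture, the estimator therefore attains the minimax risk of whichever dictionary it is given, up to the logarithmic factor and an additive $1/N$. For multi-scale Gaussian dictionaries on a bounded domain of fixed dimension, the rate is $\mathrm{polylog}(MN)/N$, even when the target is not a mixture and $M$ far exceeds $N$.
\end{abstract}

\section{Introduction}

We study how accurately a distribution $P^*$ can be estimated from a stream of $N$ independent samples by a mixture of known densities $f_1,\dots,f_M$, when the estimator can store only a constant number of weight vectors. The error is the expected KL divergence in excess of that of the best mixture.

Ahmadypour, Javidi and Koushanfar~\cite{source} approach this problem through stochastic mirror descent (SMD), with large and redundant dictionaries in mind. They assume that all ratios $f_i/f_j$ are at most $G_\infty$ and obtain an $O(1/\sqrt N)$ excess risk. Their main theorems state a rate $O(G_\infty^2/(\nu^2N))$ for the weights, where $\nu$ is the strong convexity parameter of the objective. Redundancy, however, drives $\nu$ to zero, and localized components make $G_\infty$ very large or infinite.

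Other methods avoid these two parameters. With linear or nearly linear cost per sample, Soft-Bayes~\cite{softbayes} and dual averaging with the logarithmic barrier~\cite{tsai} have excess risk $\tilde O(\sqrt{M/N})$. Portfolio selection algorithms~\cite{cover,jezequel,jouanne} reach $\tilde O(M/N)$ at a higher cost; the recent method of~\cite{jouanne} attains the optimal regret with $O(M^3)$ memory and $O(M^5)$ operations per sample. When $P^*$ is a mixture, Compton et al.~\cite{compton} obtain $O(M/N)$ with a batch estimator built on coverings. The rate $M/N$ is optimal for the worst dictionary, but it is uninformative when $M>N$. Sharper rates for particular classes are known for batch estimators under boundedness assumptions~\cite{dalalyan,shrotriya}. Predictive recursion is a one-pass method that accommodates rich dictionaries, but the general rates of~\cite{martin} are polynomially slower than $1/N$.

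We show that one pass and linear memory suffice to reach the minimax rate of \emph{each} dictionary, up to logarithms. We replace $G_\infty$, $\nu$ and the polynomial dependence on $M$ by a single effective dimension, and prove that this dimension also bounds the risk of every estimator from below. We know of no earlier one-pass estimator with this property.

Several ingredients come from earlier work. The epoch structure is that of stochastic variance-reduced gradient (SVRG)~\cite{svrg} in the streaming form of Frostig et al.~\cite{frostig}, whose guarantees depend on a condition number. The weighted entropy mirror map appears in~\cite{bubeck}, and trimming at an empirical quantile is a standard device of robust estimation~\cite{lugosi}. The analysis uses offset symmetrization~\cite{liang}, entropy penalization~\cite{koltchinskii}, Stein's identity~\cite{stein}, and sampling in the style of Maurey's method and of ridge leverage scores~\cite{alaoui}. Our dimension has the usual ridge form, and Zhang~\cite{zhang} gave an analogous design-by-design result for sparse linear regression through Kolmogorov widths. The main new steps are a trimmed potential that contracts without a condition number, and two sampling arguments that bound the trimming bias and the stochastic error by the effective dimension.

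\textbf{Notations:} $\Delta_M$ is the probability simplex, $|u|$ is the $\ell_1$ norm, and $u\circ v$ is the coordinatewise product. We write $Ph=\E_{P^*}h$, $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, $\kl(u,v)=u\log(u/v)-u+v$, and $0/0=0$. For a positive semidefinite matrix $\Sigma$, let
\[
\df(\Sigma)=\tr\,\Sigma(I+\Sigma)^{-1}.
\]
Throughout, $M\ge2$, $L=\lceil\log_2(2MN)\rceil$, and $C,c$ denote positive absolute constants. Costs count real numbers and elementary operations on them, including evaluations of one $f_j$.

\section{Problem Statement}

Let $f=(f_1,\dots,f_M)$ be probability densities with respect to a measure $\mu$, and put $Q_m=\ip{m}{f}$ for $m\in\mathbb R_+^M$. We observe i.i.d.\ samples $\zeta_1,\dots,\zeta_N$ from $P^*$. We assume only that $\max_jf_j>0$ holds $P^*$-almost surely, since otherwise every mixture has infinite loss. Up to a term that does not depend on $m$, cross-entropy minimization is the problem
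\[
\textbf{(P1)}\qquad \min_{m\in\Delta_M}\ P\log\frac{\max_jf_j}{Q_m}.
\]
The objective is nonnegative, lower semicontinuous, and finite at the uniform weights. We fix a minimizer $m^*$ and set $Q^*=Q_{m^*}$ and $g^*=f/Q^*$. The excess risk is
\[
\mathcal E(m)=P\log(Q^*/Q_m).
\]
It equals $\KL(P^*\|Q_m)-\KL(P^*\|Q^*)$ whenever the last term is finite. By optimality, $t^{-1}P\log(1+t(g_j^*-1))\le0$ for $0<t<1$. Fatou's lemma as $t\downarrow0$, together with the definition of $g^*$, gives
\begin{equation}\label{eq:kkt}
Pg_j^*\le1\quad\text{for all }j,\qquad \ip{m^*}{g^*}=1 .
\end{equation}

For $w\in\mathbb R_+^M$ define
\[
\Gamma_w=P\,\frac{(w\circ g^*)(w\circ g^*)^\top}{\ip{w}{g^*}},\qquad
\Gamma_w^\circ=\int\frac{(w\circ f)(w\circ f)^\top}{Q_w}\,d\mu .
\]
The \emph{effective dimensions} of the problem and of the dictionary are
\[
d_N=\sup_{w\in\Delta_M}\df(N\Gamma_w),\qquad d_N^\circ=\sup_{w\in\Delta_M}\df(N\Gamma_w^\circ).
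\]
Informally, $d_N^\circ$ counts the directions in which $N$ samples can detect a constant relative change of the weights. It does not depend on $P^*$.

\begin{lemma}\label{lem:dim}
The effective dimension has the following properties.
\begin{enumerate}
\item[(a)] $d_N\le\min\{N,\dim\operatorname{span}(f_1,\dots,f_M)\}$.
\item[(b)] If $f_i\le G_\infty f_j$ for all $i,j$, then $d_N\le\sqrt{G_\infty N}$.
\item[(c)] If an $r$-dimensional linear space contains functions $\tilde f_1,\dots,\tilde f_M$ with $|f_j-\tilde f_j|\le f_j/\sqrt N$ $P^*$-almost surely, then $d_N\le r+1$.
\item[(d)] If $P^*$ has a density $p^*\le\kappa Q^*$, then $d_N\le\kappa d_N^\circ$. In particular, $d_N\le d_N^\circ$ when $P^*$ is a mixture.
\end{enumerate}
\end{lemma}

The proofs of this lemma and of the two theorems below are in the Appendix.

\section{A Trimmed Stochastic Mirror Descent Estimator}

Let $C_0$ be a sufficiently large absolute constant, and set
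\[
K=2L,\qquad n=\Big\lfloor\frac{N}{3K}\Big\rfloor,\qquad \alpha=\frac{C_0L^3}{n},\qquad \lambda=\frac\alpha4 .
\]
If $n<6C_0L^4$, we return the uniform weights. Otherwise we run Algorithm~\ref{alg}, which has $K$ epochs of at most $3n$ samples each. To break ties, each sample $\zeta$ is paired with an independent variable $U$, uniform on $[1,2]$. From now on $P$ also averages over $U$.

\begin{algorithm}[ht]
\caption{Trimmed-SMD Estimator}\label{alg}
\DontPrintSemicolon
\textbf{Inputs:} Dictionary $f$, horizon $N$, stream of samples\;
\textbf{Output:} $Q_{\hat m}$ with $\hat m=a^K/|a^K|$\;
$a^0=(1/M,\dots,1/M)$\;
\For{$k=1$ \KwTo $K$}{
Write $g=f/Q_{a^{k-1}}$\;
\emph{1. Thresholds.} Give each coordinate $j$ the interval $[1,2^{3L}]$, and repeat the following $4L$ times. On $\lfloor n/(4L)\rfloor$ new samples, shared by all coordinates, find the frequency with which $g_j+U$ exceeds the midpoint of interval $j$. Keep the upper half if this frequency exceeds $k\alpha$, and the lower half otherwise. Let $B_j$ be the final upper endpoint\;
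\emph{2. Reference gradient.} Write $A_j^k=\{g_j+U>B_j\}$ and $x_j=g_j\one_{(A_j^k)^c}$. Let $\bar x$ be the average of $x$ over $n$ new samples\;
\emph{3. Mirror descent.} Set $m_j^1=1/(MB_j)$\;
\For{$t=1$ \KwTo $n$}{
Let $x^t$ be the value of $x$ at a new sample, and $s_t=\ip{m^t}{x^t}$\;
$v^t=\bar x-\one-\lambda B+2\,\dfrac{1-s_t}{1+s_t}\,x^t$\;
$m_j^{t+1}=\min\big\{1,\ m_j^t\exp\big(v_j^t/(8B_j)\big)\big\}$ for all $j$\;
}
$\bar m=\frac1n\sum_{t=1}^nm^t$ and $a^k=(a^{k-1}+\bar m)/2$\;
}
\end{algorithm}

The inner loop is mirror descent on $[0,1]^M$ with distance generating function $8\sum_jB_jm_j\log m_j$, so each component has its own step size. Without trimming, the last term of $v^t$ would be twice the SVRG correction between $a^{k-1}$ and $(a^{k-1}+m^t)/2$. The factor two supplies curvature that absorbs the error in $\bar x$. The term $-\one$ replaces the simplex constraint. The trimming level rises in every epoch, and this pays for the penalty $\lambda B$.

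All frequencies and averages are running sums. The algorithm therefore stores $O(M)$ numbers and performs $O(M)$ operations per sample. Its parameters depend only on $M$ and $N$.

\section{Main Results: Convergence Rates}

\begin{theorem}\label{thm:upper}
For every dictionary and every $P^*$, the estimator satisfies
\[
\E\,\mathcal E(\hat m)\le CL^6\,\frac{1+d_N}{N}.
\]
\end{theorem}

To assess this bound, consider the minimax Hellinger risk of the given dictionary,
\[
\mathfrak R_N(f)=\inf_{\hat Q}\sup_{m\in\Delta_M}\E_{Q_m}H^2(Q_m,\hat Q).
\]
The infimum is over all density estimators, with no restriction on time or memory. Since $H^2\le\KL$, this quantity is at most the minimax KL risk.

\begin{theorem}\label{thm:lower}
Every dictionary satisfies $\mathfrak R_N(f)\ge(d_N^\circ-1)/(4000N)$. Consequently,
\[
\sup_{m\in\Delta_M}\E_{Q_m}\KL(Q_m\|Q_{\hat m})\le CL^6\Big(\mathfrak R_N(f)+\frac1N\Big).
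\]
\end{theorem}

Thus any rate proved uniformly over the mixtures of a dictionary, for any estimator, transfers to Algorithm~\ref{alg} up to the stated terms. We next turn to the weight errors studied in~\cite{source}.

\begin{corollary}\label{cor}
If the objective of \textbf{(P1)} is $\nu$-strongly convex in the Euclidean norm, then
\[
\E\|\hat m-m^*\|_2^2\le CL^6\,\frac{1+d_N}{\nu N},\qquad
\E\KL(m^*\|\hat m)\le CL^4\sqrt{\frac{M(1+d_N)}{\nu N}} .
\]
\end{corollary}

\begin{proof}
The first bound follows from $\mathcal E(m)\ge\frac\nu2\|m-m^*\|_2^2$. For the second, note that $\hat m_j\ge2^{-K}/M^2\ge2^{-4L}$, and that $p\log(p/q)\le(p-q)_+(1+\log(1/q))$ for $p,q\le1$. Hence $\KL(m^*\|\hat m)\le(1+4L)\sqrt M\|\hat m-m^*\|_2$.
\end{proof}

Theorems IV.2 and IV.3 of~\cite{source} state the rate $G_\infty^2/(\nu^2N)$ for these two errors, apart from an initial-distance term of order $1/N$. Proposition~\ref{prop:signs} below shows that no estimator achieves either bound when $G_\infty$ is the ratio bound. The proof of Theorem IV.3 uses strong convexity relative to the KL divergence, which does not follow from the stated assumptions. The proof of Theorem IV.2 is valid with $G_\infty^2$ replaced by $G_2^2=\sup_mP\|f/Q_m\|_2^2$. This number bounds the trace of the Hessian, so $G_2^2/\nu\ge M$. Corollary~\ref{cor} replaces the factor $G_2^2/\nu$ by $L^6(1+d_N)$, where $d_N\le\min\{M,\sqrt{G_\infty N}\}$, and remains valid when $G_\infty=\infty$.

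\section{Examples}

\paragraph{Multi-scale Gaussian dictionaries}
Let the $f_j$ be isotropic Gaussian densities on $\mathbb R^p$ with centers $\mu_j$ and standard deviations $\sigma_j\ge\sigma$. Suppose that the centers and the support of $P^*$ lie in a ball of radius $R_0$, and that $P^*$ is otherwise arbitrary. This covers the four-mode experiment of~\cite{source}.

The exponent $t=\|\zeta-\mu_j\|_2^2/(2\sigma_j^2)$ is at most $T=2R_0^2/\sigma^2$. Take $k=\lceil e^2T+\log N\rceil$. On $[0,T]$, the Taylor polynomial of $e^{-t}$ of degree $k-1$ has relative error at most $e^TT^k/k!\le e^{T-k}\le1/N$. It is a polynomial in $\zeta$ of degree less than $2k$. Lemma~\ref{lem:dim}(c) gives $d_N\le(2k)^p+1$, and so
\[
\E\,\mathcal E(\hat m)\le\frac{CL^6\big(15R_0^2/\sigma^2+\log N+1\big)^p\,2^p}{N}.
\]
Refining the grid of centers or adding intermediate scales affects this bound only through $\log M$.

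\paragraph{A well-conditioned dictionary}
Let $\mu$ be uniform on $\{-1,1\}^M$, let $f_j(\zeta)=1+\zeta_j/2$, and let $P^*$ be a mixture. Every mixture takes values in $[1/2,3/2]$, and $\int ff^\top d\mu\succeq I/4$. The assumptions of~\cite{source} therefore hold with $G_\infty=3$ and $\nu=1/18$.

\begin{proposition}\label{prop:signs}
For this dictionary, every estimator $\tilde m\in\Delta_M$ satisfies
\[
\sup_{m^*}\E\KL(m^*\|\tilde m)\ge\frac{c}{\sqrt N},
\]
and, if $\min\{M,\sqrt N\}\ge14$,
\[
\sup_{m^*}\E\|\tilde m-m^*\|_2^2\ge c\,\frac{\min\{M,\sqrt N\}}{N}.
\]
\end{proposition}

\begin{proof}
Let $\epsilon=N^{-1/2}$, $m=e_2$ and $m'=\epsilon e_1+(1-\epsilon)e_2$. Then $\KL(Q_{m'}\|Q_m)\le\int(Q_{m'}-Q_m)^2/Q_m\le\epsilon^2$. By Pinsker's inequality, the two laws of the sample are within total variation distance $1/\sqrt2$. Moreover,
\[
\KL(m\|\tilde m)+\KL(m'\|\tilde m)\ge\tilde m_1+(\sqrt\epsilon-\sqrt{\tilde m_1})^2\ge\epsilon/2 .
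\]
Integrating against the minimum of the two laws proves the first claim.

For the second, let $w$ be uniform on $k=\min\{M,\lfloor\sqrt N\rfloor\}$ coordinates. On these coordinates $\Gamma_w^\circ\succeq I/(6k^2)$, so $d_N^\circ\ge k/7$. Now apply Theorem~\ref{thm:lower} and $H^2(Q_{m^*},Q_{\tilde m})\le\|m^*-\tilde m\|_2^2/8$.
\end{proof}

For this dictionary, the first bound of Corollary~\ref{cor} is thus sharp in both $M$ and $N$ up to $L^6$, and the second has the correct power of $N$.

\section{Conclusion and Future Work}

We have shown that, for every finite dictionary, restricting an estimator to one pass with linear time and memory costs at most a polylogarithmic factor in worst-case KL risk, down to the level $1/N$. The upper bound also holds for targets outside the model.

We have not optimized the exponent of $L$ or the constant $C_0$, and we make no claim about practical performance. When $d_N$ is of order $M$, the batch bound of~\cite{compton} is smaller by the factor $L^6$. It remains open how much of this factor is needed in one pass. High-probability bounds and lower bounds for individual misspecified problems are further directions.

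\section{Appendix}

Put $d=1+d_N$. The function $\df$ is monotone, $\df(t\Sigma)\le\max\{1,t\}\df(\Sigma)$, and $\Gamma_{tw}=t\Gamma_w$. Hence
\begin{equation}\label{eq:scale}
\df(t\Gamma_w)\le(1+|w|)\,d\qquad\text{for all }w\in\mathbb R_+^M,\ 0\le t\le N .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Fix $w\in\Delta_M$. The matrix $\Gamma_w$ is the Gram matrix in $L^2(P^*)$ of the functions $w_jf_j/\sqrt{Q^*Q_w}$, and $\tr\Gamma_w\le P\ip{w}{g^*}\le1$. Since $\df$ is at most the rank and at most the trace, (a) follows.

In (b), we have $(\Gamma_w)_{jj}\le G_\infty w_j^2$ by~\eqref{eq:kkt}, and $\df(\Sigma)\le\sum_j\min\{1,\Sigma_{jj}\}\le\sum_j\sqrt{\Sigma_{jj}}$.

In (c), the squared distances of the functions above to an $r$-dimensional space sum to at most $\tr\Gamma_w/N$. So the eigenvalues of $N\Gamma_w$ after the $r$ largest sum to at most $1$.

In (d), $\kappa\ge1$ and $\Gamma_w\preceq\kappa\Gamma_w^\circ$.
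\end{proof}

\subsection{Three auxiliary lemmas}

Assume $n\ge6C_0L^4$, and set
\[
\bar\alpha=3L\alpha\in[1/N,1/2],\qquad \delta=12\bar\alpha d,\qquad \chi(s)=\frac{(s-1)^2}{s+1}\quad(s\ge0).
\]
Note that $-3\le\chi'\le1$ and $\chi''(s)=8/(1+s)^3$. The first lemma is our tool for bounding an effective dimension from below.

\begin{lemma}\label{lem:test}
Let $z_1,\dots,z_M\ge0$ be integrable with respect to a finite measure $\rho$, and let $\Sigma=\int zz^\top/|z|\,d\rho$. For every $j$ and every bounded function $y$,
\[
[\Sigma(I+\Sigma)^{-1}]_{jj}\ge\frac{(\int z_jy\,d\rho)^2}{\sum_l(\int z_ly\,d\rho)^2+\int|z|y^2\,d\rho}.
\]
\end{lemma}

\begin{proof}
Define $J:\mathbb R^M\to L^2(\rho)$ by $Je_l=z_l/\sqrt{|z|}$. Then $\Sigma=J^*J$, and the left side equals $\ip{Je_j}{(I+JJ^*)^{-1}Je_j}$. By the Cauchy--Schwarz inequality, this is at least $\ip{Je_j}{Y}^2/(\|J^*Y\|^2+\|Y\|^2)$. Take $Y=y\sqrt{|z|}$.
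\end{proof}

The second lemma shows that deleting a different rare event from each component removes little of $Q^*$.

\begin{lemma}\label{lem:trim}
If $P(A_j)\le\bar\alpha$ for all $j$, then $\sum_jm_j^*P[g_j^*\one_{A_j}]\le\delta$.
\end{lemma}

\begin{proof}
Let $\kappa_j=P[g_j^*\one_{A_j}]$ and $p_j=m_j^*\kappa_j/\bar\alpha$. Since $m_j^*g_j^*\le1$, we have $p_j\le1$. Select each $j$ independently with probability $p_j$. Put $w_j=\bar\alpha/\kappa_j$ if $j$ is selected and $w_j=0$ otherwise, so that $\E w\le m^*$ coordinatewise.

For a selected $j$, apply Lemma~\ref{lem:test} with $\rho=P/\bar\alpha$, $z=w\circ g^*$ and $y=\one_{A_j}$. Here $\Sigma=\Gamma_w/\bar\alpha$ and $\int z_jy\,d\rho=1$. The $j$th diagonal entry is therefore at least $1/(Y^2+Y)$, where $Y=\int_{A_j}|z|\,d\rho$. Given that $j$ is selected, $Y$ has mean at most $1+\int_{A_j}\ip{m^*}{g^*}d\rho\le2$. By Jensen's inequality, the entry has conditional mean at least $1/6$. Summing over $j$ and using~\eqref{eq:scale},
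\[
\frac16\sum_jp_j\le\E\df(\Gamma_w/\bar\alpha)\le2d . \qedhere
\]
\end{proof}

The third lemma controls the error of the reference gradient.

\begin{lemma}\label{lem:noise}
Fix a positive vector $a$, a vector $B\in[1,2^{3L}]^M$, and events $A_j$ with $P(A_j)\le\bar\alpha$. Suppose that $x_j=(f_j/Q_a)\one_{A_j^c}\le B_j$. Write $s_u=\ip{u}{x}$ and $\tau=Q^*/Q_a$. Let $P_n$ be the empirical measure of $n$ independent samples, and let $Z=(P_n-P)x$. Then
\[
\E\sup_{u\in[0,1]^M}\Big\{\ip{Z}{u}-\tfrac12P\chi(s_u)-\lambda\ip{B}{u}-\delta|u|\Big\}\le\delta+\frac{P(\tau>2)}{20}.
\]
\end{lemma}

\begin{proof}
\textbf{Setup.} Let $x^i,\tau_i$ be the values of $x,\tau$ at sample $i$. Put
\[
\beta=\frac{10^{-6}}{L},\qquad \theta=\frac{10^3}{n\alpha}\le\frac1{100},\qquad b_j=\frac{B_j}{\beta}+d,
\]
so that $x_j/b_j\le\beta$. For $u\in\mathbb R_+^M$ define
\[
W(u)=\tfrac12P_n\chi(s_u)+\frac1n\sum_jb_j\kl\Big(u_j,\frac1{Mb_j}\Big)+\frac{112\beta}{\theta n}\ip{b}{u}.
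\]
All three terms are nonnegative. Since $d\le N+1$, we have $\log(Mb_j)\le CL$. On $[0,1]^M$ the second term is therefore at most $(CL^2\ip{B}{u}+CLd|u|+1)/n$, with $C$ independent of $C_0$. The third term equals $0.112\,\alpha(\ip{B}{u}+\beta d|u|)$. For large $C_0$, it follows that
\begin{equation}\label{eq:W}
W(u)\le\tfrac12P_n\chi(s_u)+\lambda\ip{B}{u}+\delta|u|+1/n\qquad\text{on }[0,1]^M .
\end{equation}

\textbf{Step 1: Symmetrization.} With $\psi(s)=s+\chi(s)/4$,
\[
\ip{Z}{u}-\tfrac12P\chi(s_u)=(P_n-P)\psi(s_u)-\tfrac14(P_n+P)\chi(s_u).
\]
Replace $P$ by an independent empirical measure using Jensen's inequality, exchange the paired samples according to independent signs $\sigma_i$, and split the supremum into two identically distributed halves. The quantity to be bounded is then at most
\[
\E\sup_{u\in[0,1]^M}\Big\{\frac2n\sum_i\sigma_i\psi(\ip{u}{x^i})-\tfrac12P_n\chi(s_u)-\lambda\ip{B}{u}-\delta|u|\Big\}.
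\]
The contraction inequality~\cite{meir} states that, for a $\gamma$-Lipschitz function $\varphi$ and any functions $F,t_i$,
\[
\E\sup_u\Big\{F(u)+\sum_i\sigma_i\varphi(t_i(u))\Big\}\le\E\sup_u\Big\{F(u)+\gamma\sum_i\sigma_it_i(u)\Big\}.
\]
Let the $\xi_i$ be independent standard normal variables. We apply the inequality to $\varphi=2\psi$ with $\gamma=4\E|\xi_1|>5/2$, and then apply Jensen's inequality to $|\xi_i|$. By~\eqref{eq:W}, we obtain the upper bound
\begin{equation}\label{eq:gauss}
\frac1n+\E\sup_{u\in\mathbb R_+^M}\Big\{\frac4n\sum_i\xi_i\ip{u}{x^i}-W(u)\Big\}.
\end{equation}

\textbf{Step 2: Gaussian integration by parts.} Fix the sample. Because of the entropy term, the maximizer $\hat u$ in~\eqref{eq:gauss} exists, is unique and positive, and solves $\nabla W(\hat u)=\frac4n\sum_i\xi_ix^i$. With $s_i=\ip{u}{x^i}$, write
\[
\mathcal H(u)=n\nabla^2W(u)=\sum_i\frac{4x^i(x^i)^\top}{(1+s_i)^3}+\diag(b_j/u_j).
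\]
By the implicit function theorem, $\partial\hat u/\partial\xi_i=4\mathcal H(\hat u)^{-1}x^i$. Since $\chi'$ is bounded, the first-order condition shows that $\hat u$ and these derivatives grow at most exponentially in $|\xi|$. Integration by parts is thus justified, and~\eqref{eq:gauss} equals
\begin{equation}\label{eq:stein}
\frac1n+\E[\mathcal D(\hat u)-W(\hat u)],\qquad
\mathcal D(u)=\frac{16}{n}\sum_i(x^i)^\top\mathcal H(u)^{-1}x^i .
\end{equation}

We bound $\mathcal D(u)$ for an arbitrary positive $u$. Let $\mathcal I=\{i:s_i\le2,\ \tau_i\le2\}$. For $i\notin\mathcal I$, keep only the diagonal part of $\mathcal H$. Since $s\le6\chi(s)$ for $s\ge2$,
\[
(x^i)^\top\mathcal H^{-1}x^i\le\beta s_i\le\beta\big(6\chi(s_i)+2\cdot\one\{\tau_i>2\}\big).
\]
For the remaining indices, use $\mathcal H\succeq\frac17\big(\sum_{i\in\mathcal I}x^i(x^i)^\top+\diag(b_j/u_j)\big)$. Define
\[
h_j=(x_j^i/b_j)_{i\in\mathcal I}\in[0,\beta]^{\mathcal I},\qquad \pi_j=b_ju_j,\qquad V=\sum_j\pi_jh_jh_j^\top .
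\]
The identity $\tr X(X^\top X+\Lambda)^{-1}X^\top=\df(X\Lambda^{-1}X^\top)$ now gives
\begin{equation}\label{eq:D}
\mathcal D(u)\le\tfrac12P_n\chi(s_u)+\frac{P_n(\tau>2)}{20}+\frac{112}{n}\df(V).
\end{equation}

\textbf{Step 3: A uniform bound for sub-dictionaries.} For $S\subseteq\{1,\dots,M\}$ let $w_j^S=\theta\one\{j\in S\}/b_j$ and $z^S=w^S\circ x$, and put
\[
\hat\Sigma_S=nP_n\Big[\one\{\tau\le2\}\frac{z^S(z^S)^\top}{|z^S|}\Big].
\]
We claim that there is a function $\Xi\ge0$ of the sample, with $\E\Xi\le1$, such that
\begin{equation}\label{eq:uniform}
\df(\hat\Sigma_S)\le8d+|S|/8+\Xi\qquad\text{for all }S .
\end{equation}
Let $\Pi_S$ be the projection onto the eigenvectors of $n\Gamma_{w^S}$ with eigenvalue at most $1$. We have $|w^S|\le\theta|S|/d$ and $\min\{1,t\}\le2t/(1+t)$. By~\eqref{eq:scale},
\begin{equation}\label{eq:rank}
\rank(I-\Pi_S)+n\tr(\Pi_S\Gamma_{w^S})\le2d+2\theta|S| .
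\end{equation}
The matrix $\Sigma(I+\Sigma)^{-1}$ is dominated by both $I$ and $\Sigma$. Therefore
\[
\df(\hat\Sigma_S)\le\rank(I-\Pi_S)+nP_nY_S,\qquad
Y_S=\one\{\tau\le2\}\frac{\|\Pi_Sz^S\|_2^2}{|z^S|}\in[0,\theta\beta].
\]
Outside $\bigcup_{j\in S}A_j$ we have $z^S=\tau\,w^S\circ g^*$. Hence
\[
PY_S\le2\tr(\Pi_S\Gamma_{w^S})+\theta\beta\bar\alpha|S| .
\]
Define $\Xi=\max_S\{nP_nY_S-2nPY_S-\theta\beta|S|\log M\}$. The empty set shows that $\Xi\ge0$. From $e^t\le1+2t$ on $[0,1]$ we get $\E e^{\Xi/(\theta\beta)}\le\sum_SM^{-|S|}\le e$, so $\E\Xi\le\theta\beta\le1$. Combining these bounds with~\eqref{eq:rank},
\[
\df(\hat\Sigma_S)\le8d+\big(8\theta+2\theta\beta n\bar\alpha+\theta\beta\log M\big)|S|+\Xi .
\]
The coefficient of $|S|$ is at most $0.08+0.006+10^{-8}<1/8$, which proves~\eqref{eq:uniform}.

\textbf{Step 4: Sampling a sub-dictionary.} Keep the sample and $u$ fixed. Let $r_j=h_j^\top(I+V)^{-1}h_j$. Then $\df(V)=\sum_j\pi_jr_j$, $\pi_jr_j\le1$ and $r_j\le n\beta^2$. The indices with $r_j\le\beta/\theta$ contribute at most $(\beta/\theta)\ip{b}{u}$ to $\df(V)$. Every other index lies in one of the $L$ sets
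\[
\mathcal J_r=\{j:r<r_j\le2r\},\qquad r=2^\ell\beta/\theta,\quad 0\le\ell<L .
\]
Fix $r$, and form $S\subseteq\mathcal J_r$ by including each $j$ independently with probability $\theta r\pi_j\le1$.

For $j\in S$, apply Lemma~\ref{lem:test} to $z^S$, with $\rho$ the counting measure on $\{i:\tau_i\le2\}$. Take $y=(I+V)^{-1}h_j$ on $\mathcal I$ and $y=0$ elsewhere. The numerator is $\theta^2r_j^2$. We have $\sum_l\pi_lh_l(i)=s_i\le2$ on $\mathcal I$. So, given $j\in S$, the mean of the denominator is at most
\[
\theta^2r_j^2+\theta^3r\,y^\top Vy+(\theta\beta+2\theta^2r)\|y\|_2^2
\le\theta^2r_j^2+3\theta^2r\,r_j\le4\theta^2r_j^2 .
\]
Here we used $\beta\le\theta r$ and $y^\top Vy+\|y\|_2^2=r_j$. Jensen's inequality gives $\E_S\df(\hat\Sigma_S)\ge\E_S|S|/4$. Comparing with~\eqref{eq:uniform} yields $\E_S|S|\le64d+8\Xi$. Since $\sum_{j\in\mathcal J_r}\pi_jr_j\le2\E_S|S|/\theta$, we conclude that
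\[
\df(V)\le\frac\beta\theta\ip{b}{u}+\frac{2L}{\theta}(64d+8\Xi).
\]

\textbf{Conclusion.} Substituting into~\eqref{eq:D}, every positive $u$ satisfies
\[
\mathcal D(u)-W(u)\le\frac{P_n(\tau>2)}{20}+0.224\,L\alpha\,(64d+8\Xi).
\]
Thus~\eqref{eq:stein} is at most $P(\tau>2)/20+17L\alpha d+1/n$. The lemma follows because $\delta=36L\alpha d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\textbf{Setup.} If $n<6C_0L^4$, then $N\le CL^5$ and the uniform weights have excess risk at most $\log M\le L$. The theorem holds in this case, so assume $n\ge6C_0L^4$. Then $L\delta\le CL^6d/N$, and it suffices to show that $\E\,\mathcal E(\hat m)\le CL\delta$.

We always have $2^{-K}/M\le a_j^k\le1$. Hence $f_j/Q_{a^k}\le2^{3L-1}$ and $\mathcal E(\hat m)\le4L$. We may therefore also assume $\delta\le1/8$.

\textbf{Step 1: The thresholds are accurate.} In epoch $k$, the function $q_j(t)=P(g_j+U>t)$ is nonincreasing and $1$-Lipschitz, with $q_j(1)=1$ and $q_j(2^{3L})=0$. Call a bisection step wrong if it keeps the upper half although $q_j$ at the midpoint is below $(k-\frac18)\alpha$, or keeps the lower half although that value is above $(k+\frac18)\alpha$. By the Chernoff bound, a step is wrong with conditional probability at most $\exp(-cn\alpha/(LK))=\exp(-cC_0L/2)$. There are $8L^2M$ steps in all. For large $C_0$, none is wrong with probability at least $1-1/N$.

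The final intervals have length at most $2^{-L}\le\alpha/8$. So, if no step is wrong,
\begin{equation}\label{eq:levels}
|P(A_j^k)-k\alpha|\le\alpha/4\qquad\text{for all }j .
\end{equation}
Put $A_j^0=\emptyset$. Let $\mathcal G_k$ be the event that~\eqref{eq:levels} holds in epochs $1,\dots,k$. On $\mathcal G_k$ we have $P(A_j^k)\le\bar\alpha$ and, for $k\ge1$, $P(A_j^k)-P(A_j^{k-1})\ge2\lambda$.

\textbf{Step 2: The potential.} Define
\[
\tau_k=\frac{Q^*}{Q_{a^k}},\qquad R_k=\sum_jm_j^*g_j^*\one_{(A_j^k)^c}\in[0,1],\qquad
\Phi_k=P[R_k\tau_k]+|a^k|-2+2\delta .
\]
On $\mathcal G_k$, Lemma~\ref{lem:trim} gives $P(1-R_k)\le\delta$. By~\eqref{eq:kkt}, $|a^k|\ge P[1/\tau_k]$. Consequently, on $\mathcal G_k$,
\begin{equation}\label{eq:pot}
\Phi_k\ge P[R_k(\tau_k+\tau_k^{-1}-2)]\ge0,\qquad P(\tau_k>2)\le\delta+2\Phi_k .
\end{equation}
Since $\log\tau_K\le\min\{\tau_K-1,3L\}$, on $\mathcal G_K$ we also have
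\begin{equation}\label{eq:final}
\mathcal E(\hat m)=P\log\tau_K+\log|a^K|\le P[R_K(\tau_K-1)]+3L\delta+|a^K|-1\le\Phi_K+3L\delta .
\end{equation}
In Steps 3 to 5 we fix an epoch $k$, condition on everything up to the choice of its thresholds, and assume $\mathcal G_k$.

\textbf{Step 3: The mirror descent inequality.} Let $D(u,m)=8\sum_jB_j\kl(u_j,m_j)$. Write $v^t=v^0+\omega_tx^t$, where $v^0=\bar x-\one-\lambda B$ and $\omega_t=2(1-s_t)/(1+s_t)\in[-2,2]$. The point $m^{t+1}$ maximizes $\ip{v^t}{m}-D(m,m^t)$ over $[0,1]^M$. Its optimality condition and the three-point identity give
\begin{align*}
\ip{v^t}{m^*-m^t}\le{}&D(m^*,m^t)-D(m^*,m^{t+1})+\ip{v^0}{m^{t+1}-m^t}\\
&+\big[\omega_t\ip{x^t}{m^{t+1}-m^t}-D(m^{t+1},m^t)\big].
\end{align*}
Let $\eta_j=\omega_tx_j^t/(8B_j)\in[-\frac14,\frac14]$. Maximizing the bracket over $m^{t+1}\in\mathbb R_+^M$ bounds it by
\[
8\sum_jB_jm_j^t(e^{\eta_j}-1-\eta_j)\le8\sum_jB_jm_j^t\eta_j^2\le\frac{\omega_t^2s_t}{8}\le\frac{\chi(s_t)}2 .
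\]
The other terms telescope. We have $-2B\le v^0\le B$, $\ip{B}{m^1}=1$, and the scalar inequality $m\le2u+2\kl(u,m)$. Hence
\[
\ip{v^0}{m^{n+1}-m^1}\le2+2\ip{B}{m^*}+\tfrac14D(m^*,m^{n+1}).
\]
Also $\ip{B}{m^*}\ge1$ and $D(m^*,m^1)\le32L\ip{B}{m^*}+8$. Therefore
\begin{equation}\label{eq:regret}
\frac1n\sum_{t=1}^n\Big[\ip{v^t}{m^*-m^t}-\frac{\chi(s_t)}2\Big]\le\frac{44L}{n}\ip{B}{m^*}\le\lambda\ip{B}{m^*}.
\end{equation}

\textbf{Step 4: Taking expectations.} Write $s_m=\ip{m}{x}$ and $Z=\bar x-Px$. We have
\[
1+\omega_t=\frac4{1+s_t}-1,\qquad s\Big(\frac4{1+s}-1\Big)=1-\chi(s).
\]
It follows that the conditional mean of the $t$th summand of~\eqref{eq:regret}, given the earlier samples, is $\Psi(m^t)$, where
\[
\Psi(m)=P\frac{4s_{m^*}}{1+s_m}-Ps_{m^*}+|m|-2+\tfrac12P\chi(s_m)+\ip{Z-\lambda B}{m^*-m}.
\]
This function is convex, so $\E\Psi(\bar m)\le\lambda\ip{B}{m^*}$. Using $\E Z=0$ and Lemma~\ref{lem:noise} with $a=a^{k-1}$ and $A_j=A_j^k$, we get
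\begin{equation}\label{eq:epoch}
\E\Big[P\frac{4s_{m^*}}{1+s_{\bar m}}+|\bar m|\Big]-2
\le Ps_{m^*}+2\lambda\ip{B}{m^*}+\delta(1+\E|\bar m|)+\frac{P(\tau_{k-1}>2)}{20}.
\end{equation}

\textbf{Step 5: Contraction.} Since $x\le g$, we have $f_j/Q_{a^k}=2g_j/(1+\ip{\bar m}{g})\le2g_j/(1+s_{\bar m})$. Thus
\begin{equation}\label{eq:left}
2P[R_k\tau_k]\le P\frac{4s_{m^*}}{1+s_{\bar m}} .
\end{equation}
Next, $g_j\le B_j$ outside $A_j^k$ and $g_j\ge B_j-2$ on $A_j^k$. So
\begin{align*}
Px_j-P[g_j\one_{(A_j^{k-1})^c}]
&\le B_jP(A_j^{k-1}\setminus A_j^k)-(B_j-2)P(A_j^k\setminus A_j^{k-1})\\
&\le-2\lambda B_j+2\bar\alpha .
\end{align*}
Averaging with the weights $m_j^*$ gives
\begin{equation}\label{eq:right}
Ps_{m^*}+2\lambda\ip{B}{m^*}\le P[R_{k-1}\tau_{k-1}]+2\bar\alpha .
\end{equation}
Insert~\eqref{eq:left}, \eqref{eq:right} and~\eqref{eq:pot} into~\eqref{eq:epoch}. On the left use $|\bar m|=2|a^k|-|a^{k-1}|$, and on the right use $|\bar m|\le2|a^k|\le2\Phi_k+4$. This yields
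\[
(2-2\delta)\,\E\Phi_k\le1.1\,\Phi_{k-1}+8\delta .
\]
As $\delta\le1/8$, we obtain $\E\Phi_k\le\frac23\Phi_{k-1}+5\delta$.

\textbf{Conclusion.} We have $\mathcal G_k\subseteq\mathcal G_{k-1}$, and $\Phi_{k-1}\ge0$ on $\mathcal G_{k-1}$. Removing the conditioning therefore gives
\[
\E[\Phi_k\one_{\mathcal G_k}]\le\tfrac23\E[\Phi_{k-1}\one_{\mathcal G_{k-1}}]+5\delta .
\]
Since $\Phi_0\le M$ and $(2/3)^KM\le1/N$, it follows that $\E[\Phi_K\one_{\mathcal G_K}]\le1/N+15\delta$. By~\eqref{eq:final} and Step 1,
\[
\E\,\mathcal E(\hat m)\le\frac1N+15\delta+3L\delta+\frac{4L}N\le CL\delta . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Setup.} Fix $w\in\Delta_M$. For $t\in[-\frac14,\frac14]^M$, let $q_t$ be the mixture with weights $w_j(1+t_j-\ip{w}{t})$. These weights lie in $\Delta_M$, and $\frac12Q_w\le q_t\le\frac32Q_w$. With $\Sigma=\Gamma_w^\circ-ww^\top$, direct expansion gives
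\[
\int\frac{(q_t-q_{t'})^2}{Q_w}\,d\mu=(t-t')^\top\Sigma(t-t').
\]
Hence $H^2(q_t,q_{t'})\ge\frac16(t-t')^\top\Sigma(t-t')$, and the Fisher information of one sample is at most $2\Sigma$.

\textbf{Step 1: Reduction to estimating $t$.} Given an estimator $\hat Q$, let $\hat t$ minimize $H(\hat Q,q_{t'})$ over $t'$ in the cube. The triangle inequality gives $H(q_{\hat t},q_t)\le2H(\hat Q,q_t)$. Therefore
\[
H^2(\hat Q,q_t)\ge\tfrac1{24}(\hat t-t)^\top\Sigma(\hat t-t).
\]

\textbf{Step 2: A Bayesian bound.} Draw the $t_j$ independently from the density $4\cos^2(2\pi t_j)$ on $[-\frac14,\frac14]$. This density vanishes at the endpoints and has Fisher information $16\pi^2<158$. The van Trees inequality~\cite{gill} states that $\E\ip{e}{\hat t-t}^2\ge1/(e^\top\mathcal Fe)$ for every unit vector $e$, where $\mathcal F$ is the mean Fisher information of the sample plus that of the prior. Here $\mathcal F\preceq2N\Sigma+158I$. Applying the inequality to an orthonormal basis of eigenvectors of $\Sigma$, with eigenvalues $\gamma_i$, gives
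\[
\mathfrak R_N(f)\ge\frac1{24}\sum_i\frac{\gamma_i}{2N\gamma_i+158}\ge\frac{\df(N\Sigma)}{4000N}.
\]

\textbf{Conclusion.} The matrices $\Sigma$ and $\Gamma_w^\circ$ differ by a matrix of rank one. By eigenvalue interlacing, $\df(N\Sigma)\ge\df(N\Gamma_w^\circ)-1$. Taking the supremum over $w$ proves the lower bound. The second assertion follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:dim}(d).
\end{proof}

\end{document}
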